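# Optimal Classification with Few Binary Prototypes

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary Neighbor Compression hashes a query to $r$ bits with hyperplanes and returns the label of the nearest of $m$ binary prototypes. Its known guarantee is Bayes consistency, without a rate, when $m$ is proportional to the sample size $N$ and a non-convex problem is solved exactly. For fixed dimension $d$, we give a polynomial-time algorithm that is strongly consistent for every distribution on the sphere with a constant number of prototypes. Under Hölder smoothness $s\le1$ and margin exponent $a$, its excess risk is at most a constant times

$$\min\Big\{N^{\frac1{(2+a)s+d-1}},\ r,\ (rm)^{\frac1{d-1}}\Big\}^{-s(1+a)}.$$

We prove a matching lower bound for all data-independent hash functions, and for all learned ones when $m\ge\log r$. Code length can thus be exchanged for prototypes at only a constant cost in total memory.

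## 1 Introduction

Nearest neighbor classifiers become cheaper when the database is replaced by a few prototypes, or when vectors are replaced by short binary codes. Binary Neighbor Compression (BNC), due to Zhong, Guo, Kumar, Yan, Simcha and Dhillon [21], does both. Their main theorem states that the exact minimizer of a surrogate loss is Bayes consistent in probability. It uses $m\propto N$ prototypes, $r\asymp N^{1/(16d)}$ bits and an anti-concentration assumption. They leave open the gap between this minimizer and what an algorithm can compute.

More is known for prototypes in the input space. There are universally consistent prototype rules [5, 7]. Under smoothness and a density lower bound in dimension $D$, minimax or nearly minimax rates are attained with about $N^{D/(2s+D)}$ real prototypes [5, 10, 19]. Kerem and Weiss [10] reduce this number under a further geometric condition. A hashing rule that votes within buckets is consistent, with a slower proven rate [4]. None of these results covers Hamming nearest neighbor rules with prescribed $r$ and $m$. Minimax risk under a memory budget has been studied for regression with an unrestricted decoder [22].

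Representation results are also relevant. Deep threshold networks can memorize finite separated sets [17]. The rates in [13, 18, 20] for shallow networks use real output weights and hyperplanes adapted to the target. In BNC the weights are signs, and all prototypes must share the same hyperplanes.

We show that, in spite of these restrictions, BNC can store an arbitrary labeling of a grid of mesh $1/k$ on the sphere whenever $r\gtrsim k$, $rm\gtrsim k^{d-1}$ and $m\gtrsim1$. This is a constant number of bits per cell, for every admissible split between $r$ and $m$. Using one prototype per cell would take order $k^d$ bits. The result yields universal strong consistency in polynomial time, and the trade-off stated in the abstract. We also show that the original estimator of [21] remains consistent with two prototypes per class.

Section 2 defines the model and Section 3 gives the algorithm. Section 4 states the guarantees, which are proved in the appendix.

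## 2 Binary Neighbor Compression (BNC)

Fix $d\ge2$ and put $D=d-1$. We observe $N$ independent copies $(x_i,y_i)$ of $(x,y)\in\mathcal S^{d-1}\times\{-1,1\}$. Let $\mu$ be the law of $x$, let $\eta(x)=\mathbb E[y\mid x]$, and set $\operatorname{sign}(0)=1$.

An *$(r,m)$-classifier* consists of a matrix $W\in\mathbb R^{r\times d}$ with unit rows, prototypes $B=[b_1,\dots,b_m]\in\{-1,1\}^{r\times m}$, and labels $z_1,\dots,z_m$. The prototypes nearest to $\operatorname{sign}(Wx)$ in Hamming distance are those with the largest *score* $b_j\cdot\operatorname{sign}(Wx)$. The prediction $f_{W,B}(x)$ is $1$ if

$$\Delta(x):=\max_{j:z_j=1}b_j\cdot\operatorname{sign}(Wx)-\max_{j:z_j=-1}b_j\cdot\operatorname{sign}(Wx)\tag{1}$$

is positive, and $-1$ otherwise. The risk $R(f)=\mathbb P[f(x)\ne y]$ and the Bayes risk $R^*$ satisfy

$$R(f)-R^*=\int|\eta|\,\mathbb 1[f\ne\operatorname{sign}\eta]\,d\mu.\tag{2}$$

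The positive constants $c,C$ may change from line to line. They depend only on $d$ and, in risk bounds, on the parameters of the distribution class. Running times refer to fixed $d$, with unit cost for real arithmetic, elementary functions and random sampling.

## 3 Algorithm

The algorithm fixes the hash function without looking at the data, takes majority votes on a grid, and then writes the votes into the prototypes.

### 3.1 Initialization

Let $k\ge1$ be an integer. Each of the $2d$ hemispheres $\{\pm x^{(i)}>0\}$ is a *chart*, with coordinates

$$\xi=k\big(x^{(-i)}/|x^{(i)}|+\mathbf 1\big)\in\mathbb R^D,$$

where $x^{(-i)}$ omits the $i$-th coordinate. The *cells* of a chart are the sets $\{\xi\in p+[0,1)^D\}$ for $p\in\{0,\dots,2k\}^D$. The family $\mathcal Q_k$ of all cells has at most $Ck^D$ members, each of diameter at most $\sqrt D/k$. Every point of the sphere lies in at least one and at most $d$ cells.

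The rows of $W$ describe the boundaries of families of parallel slabs in these charts. Appendix A.1 specifies them.

### 3.2 Phase 1: Vote in the cells

Each $Q\in\mathcal Q_k$ receives the label

$$\ell(Q)=\operatorname{sign}\Big(\sum_{i:x_i\in Q}y_i\Big).\tag{3}$$

### 3.3 Phase 2: Compute the prototypes with the hash function fixed

**Proposition 1.** *There is $C_0=C_0(d)\ge1$ with the following property. If*

$$m\ge C_0,\qquad r\ge C_0k,\qquad rm\ge C_0k^D,$$

*then there are $W\in\mathbb R^{r\times d}$ and labels $z_1,\dots,z_m$ such that, for every $\ell:\mathcal Q_k\to\{-1,1\}$, some $B\in\{-1,1\}^{r\times m}$ satisfies*

$$f_{W,B}(x)\in\{\ell(Q):Q\ni x\}\qquad\text{for all }x\in\mathcal S^{d-1}.\tag{4}$$

*Both $(W,z)$ and, given $\ell$, the matrix $B$ can be computed in expected time polynomial in $r$ and $m$.*

**Remark:** Eq. (4) has no exceptional set. This is why the risk bounds below need no assumption on $\mu$ beyond the margin condition.

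**Algorithm 1** (input: the sample, $r$, $m\ge C_0$, and $\lambda\in(0,1/D)$)

1. Set $k=\lfloor\min\{N^\lambda,\ r/C_0,\ (rm)^{1/D}/C_0\}\rfloor$. If $k=0$, return a fixed classifier.
2. Construct $W$ and $z$ by Proposition 1.
3. Phase 1: compute the votes (3).
4. Phase 2: compute $B$ by Proposition 1 and return $\hat f=f_{W,B}$.

## 4 Consistency Analysis

Consistency will hold for all distributions. For rates we use the usual smoothness and margin conditions [1]. Fix $s\in(0,1]$, $a\ge0$ and $H,H'>0$.

**Assumption 1.** *For all $x,x'\in\mathcal S^{d-1}$ and $t>0$,*

$$|\eta(x)-\eta(x')|\le H\|x-x'\|^s,\qquad \mu(0<|\eta|\le t)\le H't^a.$$

Let $\mathcal P$ be the class of these distributions, and define

$$\lambda_*=\frac1{(2+a)s+D},\qquad\psi(N,r,m)=\min\{N^{\lambda_*},\,r,\,(rm)^{1/D}\}^{-s(1+a)}.$$

**Theorem 1.** *Let $m\ge C_0$. Algorithm 1 runs in expected time polynomial in $N,r,m$, and the following hold.*

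*(a) If $r\to\infty$ as $N\to\infty$, then $R(\hat f)\to R^*$ almost surely, for every distribution and every fixed $\lambda\in(0,1/D)$.*

*(b) If $\lambda=\lambda_*$, then for all $N$ and $r$,*

$$\sup_{\mathcal P}\big(\mathbb ER(\hat f)-R^*\big)\le C\,\psi(N,r,m).$$

*(c) Every learning rule that returns an $(r,m)$-classifier $\tilde f$ satisfies*

$$\sup_{\mathcal P}\big(\mathbb ER(\tilde f)-R^*\big)\ge c\,\psi(N,r,m+\log r).$$

*If its matrix $W$ is independent of the sample, the bound improves to $c\,\psi(N,r,m)$.*

**Remark:** The term $N^{-\lambda_*s(1+a)}$ is the minimax rate over all classifiers. Algorithm 1 attains it as soon as $r\gtrsim N^{\lambda_*}$ and $rm\gtrsim N^{D\lambda_*}$. By (c), both conditions are necessary if $W$ is data-independent or $m\ge\log r$.

If $\mu$ also has a density bounded below on the sphere, then (b) holds with $1/(2s+D)$ in place of $\lambda_*$, by Lemma 2(iii). The rate $N^{-s(1+a)/(2s+D)}$ of [5, 10, 19] is then attained by a constant number of prototypes with $O(N^{D/(2s+D)})$ bits in total.

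**Proof Sketch.** We partition each chart into *blocks* of $L^D$ well-spaced cells. Lemma 1 stores any subset of a block in the absolute value of an integer combination of $O(L^D)$ slabs. A pair of prototypes computes this absolute value. The sign on each cell is therefore free, and we choose the signs by discrepancy minimization so that the coefficients stay bounded.

All the slabs are transverse to the first axis. Blocks lined up along that axis do not interfere, so they can share prototypes. The slab family is periodic, so parallel lines of blocks can share hyperplanes. This gives $r\asymp kL^{D-1}$ and $m\asymp(k/L)^{D-1}$, and varying $L$ traces the whole trade-off. Lemma 2 then bounds the error of the votes, and Lemma 3 supplies the counting for the lower bound.

Several ingredients come from earlier work. Sharing gates between the parts of a table goes back to Lupanov [12]. The link between Boolean prototypes and maxima of integer forms appears in [3, 6]. Ridge representations are combined with discrepancy in [13, 18], and our rounding follows Matoušek's chaining argument [14].

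To state the first lemma, let $D\ge2$ and $J=2D$. For positive integers $\Lambda,M,L$ with $\Lambda\mid M$, put

$$T=ML,\qquad\rho=T^{D-1},\qquad P=\Lambda\{0,\dots,L-1\}^D,$$

$$U=\{(1,u_2,\dots,u_D):u_i\in T^{-1}\mathbb Z\cap[0,J)\}.$$

Thus $|U|=J^{D-1}\rho$. Given offsets $(\theta_u)_{u\in U}$, the *slabs* are the sets $\{\xi:t\le u\cdot\xi<t+1\}$ with $u\in U$ and $t\in\theta_u+\mathbb Z$.

**Lemma 1** (One block). *There are $\Lambda,M,C$, depending only on $d$, such that for every $L$ there are offsets and a number $A>0$ with the following property. For every $S\subseteq P$ there is a linear combination $G$ of indicators of slabs meeting $[0,T)^D$, with integer coefficients in $[-C,C]$, such that*

$$|G|>A\ \text{ on }S+[0,1)^D,\qquad |G|<A\ \text{ on }(P\setminus S)+[0,1)^D.$$

*The offsets and $G$ can be found in expected time polynomial in $L$.*

**Lemma 2** (Error of the votes). *For the votes (3), let $\mathcal E=\sum_{Q}\int_Q|\eta|\,\mathbb 1[\ell(Q)\ne\operatorname{sign}\eta]\,d\mu$.*

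*(i) If $k\to\infty$ and $k^D/N\to0$, then $\mathcal E\to0$ almost surely.*

*(ii) Under Assumption 1, $\mathbb E\mathcal E\le C(k^{-s(1+a)}+k^{D+s}/N)$.*

*(iii) If in addition $\mu$ has a density bounded below and $k^{2s+D}\le N$, then $\mathbb E\mathcal E\le Ck^{-s(1+a)}$.*

**Lemma 3** (Counting). *On any $n\ge r$ points, the logarithm of the number of labelings produced by $(r,m)$-classifiers is at most*

$$Dr\log(Cn/r)+C\min\{r^D,\ r(m+\log r)\}.$$

Finally we return to the estimator of [21]. Let $\tilde\Delta$ be (1) with $\tanh(\gamma Wx)$ in place of $\operatorname{sign}(Wx)$. Let $\Phi$ equal $1$ below $\alpha-\alpha'$, equal $0$ above $\alpha$, and be linear in between. With the labels $z_j$ fixed, $(W^*,B^*)$ minimizes $\frac1N\sum_i\Phi\big(y_i(\tilde\Delta(x_i)-\alpha)\big)$. The parameters in [21, Theorem 1] are

$$r\asymp N^{\frac1{16d}},\qquad\gamma\asymp N^{\frac3{32d}},\qquad\alpha=32N^{-\frac1{16d^2}},\qquad\alpha'\asymp\alpha N^{-\frac1{32d}}.$$

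**Theorem 2.** *Assume, as in [21], that $\mu(|w\cdot x|\le t)\le C't$ for some $C'$, all unit vectors $w$ and all $t>0$. With the parameters above, $R(f_{W^*,B^*})\to R^*$ in probability whenever each class has at least two prototypes.*

## 5 Conclusion and Future Work

Once $m$ exceeds a constant, the accuracy of BNC is governed by the code length $r$ and the memory $rm$, and the bound $\psi$ is attained in polynomial time. Two limitations remain. For learned hash functions with $m<\log r$, our bounds on the required memory differ by a factor of up to $(\log r)/m$. Also, our constants, including $C_0$, grow quickly with $d$, so we make no practical claim for Algorithm 1.

## Appendix

## A Proofs

We first collect the tools. We use freely that $l\ge1$ hyperplanes in $\mathbb R^D$, or through the origin of $\mathbb R^{D+1}$, produce at most $Cl^D$ sign patterns.

McDiarmid's inequality [15] states that a function of $q$ independent variables, with differences bounded by $\delta$, has upper and lower tails at most $e^{-2t^2/(q\delta^2)}$ about its mean. In particular, the Hamming distance to a set of probability at least $1/2$ exceeds $t$ with probability at most $2e^{-t^2/q}$.

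**Lemma 4** ([11, Theorem 4]). *Let $v_j\in\mathbb R^q$, $\chi\in[-1,1]^q$ and $0<\delta<0.1$, and let $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le q/16$. One can find $\chi'\in[-1,1]^q$ with $|v_j\cdot(\chi'-\chi)|\le c_j\|v_j\|_2$ for all $j$ and $|\chi'_i|\ge1-\delta$ for at least $q/2$ indices. The expected time is polynomial in $q$, $1/\delta$ and the number of vectors.*

**Lemma 5** ([8]; [14, Lemma 5.14]). *Let $D\ge2$. Suppose a subset of $\{0,1\}^q$ has at most $C'l^D$ restrictions to any $l$ coordinates, and its pairwise Hamming distances exceed $\delta\in[1,q]$. Then its size is at most $C(q/\delta)^D$, where $C$ depends on $C'$ and $D$.*

**Lemma 6** (Large sieve, dual form [16]). *If the reals $\phi_j$ are $\delta$-separated modulo $1$, then*

$$\sum_{q=0}^{T-1}\Big|\sum_jc_je^{2\pi\mathrm i\phi_jq}\Big|^2\le(T+\delta^{-1})\sum_j|c_j|^2.$$

The next three lemmata are proved in A.7–A.9. Call a finite family $\mathcal V\subset[-\sigma,\sigma]^n$ *$(\sigma,\beta)$-thin* if, for all $I\subseteq[n]$ and $\epsilon>0$, every subfamily whose restrictions to $I$ are pairwise more than $\epsilon$ apart in $\ell^2$ has size at most

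$$\max\{1,\ (|I|^2/n)(\sigma/\epsilon)^\beta\}.$$

For $D\ge2$ we have $|I|^D\le(|I|^2/n)\,n^{D-1}$. Lemma 5 therefore shows that a family in $\{0,1\}^n$ with at most $Cl^D$ restrictions to any $l$ coordinates is

$$\big(Cn^{(D-1)/(2D)},\ 2D\big)\text{-thin}.\tag{5}$$

For $\epsilon<1$ this uses only the bound on the number of restrictions.

**Lemma 7** (Rounding). *Let $\mathcal V_j\subset\mathbb R^n$ be $(\sigma_j,\beta_j)$-thin for $j=1,2$. Given $S\subseteq[n]$ and $\chi^0\in[-1,1]^S$, one can find in expected polynomial time $\chi\in\{-1,1\}^S$ with*

$$\Big|\sum_{i\in S}v_i(\chi_i-\chi_i^0)\Big|\le C(\beta_j)\,\sigma_j\qquad(v\in\mathcal V_j,\ j=1,2).$$

Now take the setting of Lemma 1. In Lemmata 8 and 9, their proofs and A.3, the constants $c,C$ do not depend on $\Lambda$, $M$ or $L$. Put $n=|P|=L^D$, and note that $n\le\rho^2$ and $\rho\ge T\ge M$. With $\zeta_0=1/(30JD)$, define

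$$\kappa(t)=\cos(3\pi\zeta_0t)\Big(\frac{\sin(\pi\zeta_0t/J)}{\pi\zeta_0t/J}\Big)^J.$$

Then $\kappa(t)=\int\hat\kappa(\zeta)e^{2\pi\mathrm i\zeta t}d\zeta$ for an even, bounded probability density $\hat\kappa$ supported on $\zeta_0\le|\zeta|\le2\zeta_0$. Moreover,

$$|\kappa|\le1,\qquad\kappa\ge\cos(4\pi/30)>0.9\ \text{ on }[-JD,JD],\qquad|\kappa(t)|+|\kappa'(t)|\le C(1+|t|)^{-J}.\tag{6}$$

Let $\omega$ be the law on $U$ under which $u_2,\dots,u_D$ are independent, each a sum of $J$ independent uniform elements of $T^{-1}\{0,\dots,T-1\}$. Each of these coordinates takes each value with probability at most $1/T$, so $\omega_u\le1/\rho$.

**Lemma 8** (Kernel bounds). *If $\|v\|_\infty\le T$ and $t\in[0,1]$, then*

$$\Big|\sum_u\omega_u\kappa(u\cdot v-t)\Big|\le\frac C{(1+\|v\|_\infty)^J},\qquad\sum_u\omega_u\kappa(u\cdot v-t)^2\le\frac C{1+\|v\|_\infty}.\tag{7}$$

*For every $U'\subseteq U$ and all reals $t_u$,*

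$$\sum_{p\in P}\Big(\sum_{u\in U'}\omega_u\kappa(t_u-u\cdot p)\Big)^2\le C|U'|/\rho.\tag{8}$$

Draw the offsets $\theta_u$ independently and uniformly from $\Theta=(T\rho)^{-1}\mathbb Z\cap[0,1)$. Let $t_u(\xi)$ be the largest element of $\theta_u+\mathbb Z$ not exceeding $u\cdot\xi$. Let $\Xi=\rho^{-1}\mathbb Z^D\cap(P+[0,1)^D)$, so that $|\Xi|\le\rho^{D+2}$. For each $\xi\in\Xi$, the variables $u\cdot\xi-t_u(\xi)$ are independent and uniform on $\Theta$. Define vectors in $\mathbb R^P$ by

$$K_\xi(p)=\sum_u\omega_u\kappa(t_u(\xi)-u\cdot p),\qquad e_\xi=K_\xi-\mathbb EK_\xi.$$

**Lemma 9** (Good offsets). *If $M$ is large enough in terms of $d$, the following hold together with probability at least $1/2$.*

*(i) $\|e_\xi\|_{5/2}\le CM^{-1/40}n^{-1/10}$ for all $\xi\in\Xi$.*

*(ii) $\|e_\xi-e_{\xi'}\|_2\le C\|\xi-\xi'\|_\infty^{1/4}$ for all $\xi,\xi'\in\Xi$ in the same cube $p+[0,1)^D$.*

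*(iii) For each $\xi\in\Xi$, at most $2\sqrt\rho$ of the functions $t_u$ are nonconstant on $\xi+[-1/\rho,1/\rho]^D$.*

### A.1 Proof of Proposition 1

*From slabs to bits.* Consider the chart $x^{(d)}>0$; the others are symmetric. For $u\ne0$, the expression $x^{(d)}(u\cdot\xi-t)$ is a nonzero linear form $w_{u,t}\cdot x$. On the whole sphere define

$$h_{u,t}(x)=\tfrac12\big(\operatorname{sign}(w_{u,t}\cdot x)-\operatorname{sign}(w_{u,t+1}\cdot x)\big).$$

On the chart this is the indicator of $t\le u\cdot\xi<t+1$, and off the chart it is nonpositive. Since $w_{u,t}\cdot x$ is monotone in $t$, at most one $t$ in a given coset of $\mathbb Z$ has $h_{u,t}(x)\ne0$.

Suppose that $F_1,F_2,\dots$ are integer combinations of such functions, in which the coefficient of $h$ always lies in $[-q_h,q_h]$ for an integer $q_h$. Place in $W$ exactly $2q_h$ normalized copies of each of the two vectors defining $h$. A sum of $2q_h$ signs can equal any even integer in $[-2q_h,2q_h]$. Hence each $4F_j$ is the score of a binary prototype, and the code length is $4\sum_hq_h$.

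To obtain (4), it is enough to construct labeled functions $F_j$ such that every maximizer at $x$ carries the label of a cell containing $x$. We can always increase $m$ by repeating prototypes, and increase $r$ by adding bits on which all prototypes agree.

If $D=1$, cells are themselves slabs. For each chart and label, sum the functions $h$ of the cells with that label. This sum is $1$ on those cells and nonpositive elsewhere, so $m=8$ and $r\le Ck$ suffice. From now on let $D\ge2$, fix an integer $1\le L\le k$, and apply Lemma 1.

*Blocks and columns.* Put $T'=(JD+2)T$. Since $\Lambda L\mid T'$, the set $\{0,\dots,T'-1\}^D$ is a disjoint union of $(T'/L)^D\le C$ translates $o+P$. The *blocks* $o+T'g+P$, with $g\in\mathbb Z^D$ and $0\le g_i\le2k/T'$, are disjoint and cover $\{0,\dots,2k\}^D$.

A *column* is obtained by fixing $o,g_2,\dots,g_D$, taking the union over $g_1$, and intersecting with $\{0,\dots,2k\}^D$. It is a product set $I_1\times\dots\times I_D$. There are at most $C(k/L)^{D-1}$ columns.

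*Storing a column.* Fix a column and a label $y$. For each of its blocks, apply Lemma 1 to the set of $p\in P$ for which $o+T'g+p$ indexes a cell labeled $y$. Translate the resulting function by $o+T'g$. Because $u\cdot T'g$ is an integer, the translated slabs in direction $u$ have offsets in $\theta_u+u\cdot o+\mathbb Z$, whatever $g$ is.

A slab in direction $u$ that meets $[0,T)^D$ lies in $\{-1<u\cdot\xi<JDT+1\}$. Increasing $g_1$ by one shifts this interval by $T'\ge JDT+2$, since $u_1=1$. So different blocks of the column use different slabs, and the slabs of one block miss the cells of the others.

Add the functions of these blocks and replace slab indicators by the functions $h_{u,t}$. Call the result $G_y$. Its coefficients are integers bounded by $C$. We have $|G_y|>A$ on the column's cells labeled $y$, and $|G_y|<A$ on its other cells. At most one slab per direction contributes at any point. Thus $|G_y|<Z$ on the whole sphere, for an integer $Z\le CL^{D-1}$ independent of $\ell$ and of the column.

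*Selecting a column.* Let $\mathbf e_i$ be the coordinate vectors and put

$$\Sigma=\sum_{i=1}^D\sum_{t\in I_i}h_{\mathbf e_i,t}.$$

This equals $D$ on the cells of the column and is at most $D-1$ elsewhere on the sphere. For every chart, column and label $y$, take the two functions $Z\Sigma\pm G_y$ and give both the label $y$.

The larger of the two is $Z\Sigma+|G_y|$. It exceeds $ZD+A$ exactly when $x$ lies in a cell of that column labeled $y$. Some cell contains $x$, so every maximizer at $x$ exceeds $ZD+A$ and carries the label of a cell containing $x$. This proves (4).

*Size.* All slabs used by the $G_y$ meet $[0,2k+2T']^D$, and $T'\le Ck$. Hence there are at most $Ck$ of them for each chart, $o$ and $u$. The selectors use at most $Ck$ further slabs, with coefficients bounded by $Z$. For some $C_1=C_1(d)$, the construction therefore needs at most

$$C_1kL^{D-1}\ \text{bits}\qquad\text{and}\qquad C_1(k/L)^{D-1}\ \text{prototypes},$$

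and $W,z$ do not depend on $\ell$.

Take $C_1\ge1$ and $C_0=2^{D-1}C_1^2$. Let $L\le k$ be the largest integer with $C_1kL^{D-1}\le r$; the hypothesis on $r$ gives $L\ge1$. If $L=k$, we need at most $C_1\le m$ prototypes. Otherwise $C_1k(2L)^{D-1}>r$, and we need at most $C_0k^D/r\le m$. The running time follows from Lemma 1. ∎

### A.2 Proof of Theorem 1

When $k\ge1$, the choice in Algorithm 1 meets the conditions of Proposition 1. By (2) and (4), $R(\hat f)-R^*\le\mathcal E$. Part (a) follows from Lemma 2(i).

For (b), the inequality $k\le N^{\lambda_*}$ gives $k^{D+s}/N\le k^{-s(1+a)}$. Lemma 2(ii) then yields the bound $Ck^{-s(1+a)}\le C\psi$. If $k=0$, then $\psi\ge c$ and the bound is trivial.

For (c) we use a hypercube of distributions, as in [1]. Given $0<\delta\le1/4$, choose $n\ge c\delta^{-D}$ points $p_i$ in the cap $\{x^{(1)}\ge1/2\}$, pairwise at least $4\delta$ apart. Put $c_1=\min\{1,H\}/2$ and $w=\min\{1,H'\}(c_1\delta^s)^a$. Let $\mu$ spread mass $w/n$ uniformly on each cap $\{\|x-p_i\|\le\delta\}$, and the remaining mass uniformly on $\{x^{(1)}\le0\}$. For $\tau\in\{-1,1\}^n$ set

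$$\eta_\tau(x)=c_1\sum_i\tau_i\min\{\delta,\,(2\delta-\|x-p_i\|)_+\}^s.$$

At most one summand is nonzero at any point, so $\eta_\tau$ has Hölder constant at most $2c_1\le H$. Also $|\eta_\tau|$ equals $c_1\delta^s$ on a set of mass $w$ and vanishes almost everywhere else. Thus Assumption 1 holds.

Let $X_i$ be uniform on the $i$-th cap, independently of everything else. By (2), the excess risk of $f$ is

$$c_1\delta^sw\cdot\frac1n\sum_i\mathbb P[f(X_i)\ne\tau_i],\qquad\text{where }c_1\delta^sw\ge c\,\delta^{s(1+a)}.\tag{9}$$

Draw $\tau$ uniformly. We bound the expected average in (9) from below for suitable $\delta$.

*The sample size.* Flipping $\tau_i$ changes the law of the sample by Kullback–Leibler divergence at most $CN\delta^{2s}w/n\le CN\delta^{1/\lambda_*}$. For $\delta=cN^{-\lambda_*}$ with $c$ small, Pinsker's inequality bounds the total variation distance by $1/2$. Any rule then has $\mathbb P[\tilde f(X_i)\ne\tau_i]\ge1/4$ for every $i$.

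*The model size.* Suppose that $n\ge16$ and that the possible outputs produce at most $e^{n/16}$ labelings of any $n$ points. Condition on $X_1,\dots,X_n$. By Hoeffding's inequality, $\tau$ is within Hamming distance $n/4$ of one of these labelings with probability at most $e^{n/16}e^{-n/8}<1/2$. The expected average in (9) is therefore at least $1/8$.

Put $E=\min\{r^D,r(m+\log r)\}$, so that $E\ge r$. By Lemma 3, the supposition holds whenever $n\ge CE$, and hence for $\delta=cE^{-1/D}$. If $W$ is independent of the sample, condition on $W$. Only $2^{(r+1)m}$ outputs remain, so we may also take $\delta=c(rm)^{-1/D}$.

Taking the largest of the resulting bounds proves (c). ∎

### A.3 Proof of Lemma 1

We fix $\Lambda$, then $M$, and then a scale $\Gamma$.

*Step 1: the mean kernel.* Let $\xi\in\Xi$ lie in $p+[0,1)^D$. Then $t_u(\xi)-u\cdot p\in(-1,JD)$, so $\mathbb EK_\xi(p)\ge0.9$ by (6). For $p'\ne p$ we have $1+\|\xi-p'\|_\infty\ge\|p-p'\|_\infty$. Averaging (7) over $t\in\Theta$ and using $J>D$ gives

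$$\sum_{p'\ne p}|\mathbb EK_\xi(p')|\le C\Lambda^{-J}\le0.1\tag{10}$$

for a suitable constant $\Lambda$.

*Step 2: the errors are thin.* Sample offsets until the three conditions of Lemma 9 hold. They can be checked in polynomial time. Write (i) as $\|e_\xi\|_{5/2}\le\epsilon_0n^{-1/10}$, where $\epsilon_0=CM^{-1/40}$, and take $M$ so large that $\epsilon_0\le1/2$.

By Hölder's inequality, the restriction of $e_\xi$ to a set $I$ of size $q$ has $\ell^2$ norm at most $\epsilon_0(q/n)^{1/10}$. Consider a family of at least two such restrictions that are pairwise more than $\epsilon$ apart. Then $\epsilon\le2\epsilon_0(q/n)^{1/10}\le1$. By (ii), each unit cube contributes at most $C\epsilon^{-4D}$ members. The size of the family is therefore at most

$$Cn\epsilon^{-4D}\le Cn\epsilon^{-4D}\Big(\frac{2\epsilon_0(q/n)^{1/10}}{\epsilon}\Big)^{20}\le C\,\frac{q^2}n\,\frac{\epsilon_0^{20}}{\epsilon^{4D+20}}.$$

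Also $\|e_\xi\|_\infty\le\epsilon_0$. Hence $\{e_\xi\}$ is $(\sigma,4D+20)$-thin, where $\sigma\to0$ as $M\to\infty$, uniformly in $L$.

*Step 3: choosing signs.* By (5), the indicator vectors of the sets $\{p\in P:u\cdot p\le t\}$, for $u\in U$ and $t\in\mathbb R$, form a $(CL^{(D-1)/2},2D)$-thin family. Apply Lemma 7 to this family and to $\{e_\xi\}$, starting from $\chi^0=0$ on $S$. For large $M$ we obtain signs $\chi_p$ such that, for all $\xi,u,t$,

$$\Big|\sum_{p\in S}\chi_pe_\xi(p)\Big|\le0.1,\qquad\Big|\sum_{p\in S:\,u\cdot p\le t}\chi_p\Big|\le CL^{(D-1)/2}.\tag{11}$$

Give each slab $(u,t)$ meeting $[0,T)^D$ the real coefficient

$$c^0_{u,t}=\omega_u\sum_{p\in S}\chi_p\kappa(t-u\cdot p)=\omega_u\int\kappa'(t-t')\sum_{p\in S:\,u\cdot p\le t'}\chi_p\,dt'.$$

By (6) and (11), $|c^0_{u,t}|\le CL^{(D-1)/2}/\rho=CM^{-(D-1)/2}\rho^{-1/2}$. Now fix a multiple $M$ of $\Lambda$ that meets the earlier requirements and makes this at most $1/(40\sqrt\rho)$.

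At $\xi\in\Xi$ the resulting combination equals $G_0(\xi)=\sum_{p\in S}\chi_pK_\xi(p)$. By Step 1 and (11), $|G_0(\xi)|\ge0.7$ if $\xi\in S+[0,1)^D$, and $|G_0(\xi)|\le0.2$ otherwise.

*Step 4: integer coefficients.* At most $CT^D$ slabs meet $[0,T)^D$. Associate with each $\xi\in\Xi$ the indicator vector of the slabs containing it. Any $l$ slabs give at most $Cl^D$ patterns, so this family is $(C\sqrt\rho,2D)$-thin by (5).

Apply Lemma 7 to the fractional parts of the numbers $\Gamma\sqrt\rho\,c^0_{u,t}$, rescaled from $[0,1]$ to $[-1,1]$. It rounds each number up or down to an integer of absolute value at most $\Gamma/40+1$. The resulting combination $G$ satisfies

$$|G(\xi)-\Gamma\sqrt\rho\,G_0(\xi)|\le C\sqrt\rho\qquad(\xi\in\Xi),$$

with $C$ independent of $\Gamma$.

Every point of a cube $p+[0,1)^D$ is within $\ell^\infty$ distance $1/\rho$ of a point of $\Xi$ in the same cube. By Lemma 9(iii), the values of $G$ at these two points differ by at most $4\sqrt\rho\,(\Gamma/40+1)$.

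For a large constant $\Gamma$, the two errors total at most $0.2\,\Gamma\sqrt\rho$. Thus $|G|\ge0.5\,\Gamma\sqrt\rho$ on the cubes of $S$, and $|G|\le0.4\,\Gamma\sqrt\rho$ on those of $P\setminus S$. Take $A=0.45\,\Gamma\sqrt\rho$. ∎

### A.4 Proof of Lemma 2

This is the standard analysis of histogram rules (see [1, 2]). We omit cells of mass zero.

(i) Let $\hat v_Q=\frac1N\sum_iy_i\mathbb 1[x_i\in Q]$ and $v_Q=\mathbb E\hat v_Q$. Where $\ell(Q)\ne\operatorname{sign}\eta$, we have $|\eta|\le|\eta-\hat v_Q/\mu(Q)|$. Hence

$$\mathcal E\le\sum_Q\int_Q\Big|\eta-\frac{v_Q}{\mu(Q)}\Big|\,d\mu+\sum_Q|\hat v_Q-v_Q|.$$

For any continuous $g$, the first sum is at most $2d\|\eta-g\|_{L^1(\mu)}+o(1)$ as $k\to\infty$. Continuous functions are dense in $L^1(\mu)$, so this sum tends to zero. The second sum has mean at most $\sum_Q\sqrt{\mu(Q)/N}\le C\sqrt{k^D/N}$, and its differences are bounded by $2d/N$. It tends to zero almost surely by McDiarmid's inequality and the Borel–Cantelli lemma.

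(ii) Put $t=2H(\sqrt D/k)^s$. Points with $|\eta|\le t$ contribute at most $dH't^{1+a}$.

Fix $x_0\in Q$ with $g:=|\eta(x_0)|>t$. The variable $V=y\operatorname{sign}(\eta(x_0))\mathbb 1[x\in Q]$ has mean at least $g\mu(Q)/2$ and second moment $\mu(Q)$. Since $e^{-v}\le1-v+v^2$ for $|v|\le1$, we get $\mathbb Ee^{-gV/4}\le1-\mu(Q)g^2/16$. Consequently,

$$\mathbb P[\ell(Q)\ne\operatorname{sign}\eta(x_0)]\le e^{-N\mu(Q)g^2/16}\le\frac{16}{N\mu(Q)g^2}.\tag{12}$$

Such points therefore contribute at most $16/(Nt)$ per cell in expectation, and at most $Ck^{D+s}/N$ in total.

(iii) Here $\mu(Q)\ge ck^{-D}$, so $N\mu(Q)t^2\ge c$. By the first inequality in (12), the set $\{2^jt<|\eta|\le2^{j+1}t\}$ contributes at most $C(2^{j+1}t)^{1+a}e^{-c4^j}$. Sum over $j\ge0$. ∎

### A.5 Proof of Lemma 3

Each row of $W$ produces one of at most $Cn^D$ sign patterns on the points. Permuting the rows of $W$ and $B$ together leaves the classifier unchanged, so only the multiset of patterns matters. The logarithm of the number of multisets is at most

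$$r\log(e+Cn^D/r)\le Dr\log(Cn/r)+(D-1)r\log r.$$

The last term vanishes for $D=1$, and is at most $D\min\{r^D,r(m+\log r)\}$ for $D\ge2$.

Fix a multiset and an ordering of it. There are $2^{(r+1)m}$ choices of $(B,z)$. The points also have at most $Cr^D$ distinct codes, so they receive at most $2^{Cr^D}$ labelings. Use the smaller of these two bounds. ∎

### A.6 Proof of Theorem 2

*The surrogate.* Put $t=N^{-5/(64d)}$. Then $rt\to0$ and $re^{-2\gamma t}=o(\alpha')$. The bands $\{|w\cdot x|\le t\}$ have bounded VC dimension. By the VC inequality [2, Chapter 12], the fraction of the sample lying in the band of some row of $W$ is at most $r\big(C't+O_P(\sqrt{\log N/N})\big)=o_P(1)$, uniformly in $W$.

Outside these bands, $|\tilde\Delta-\Delta|\le4re^{-2\gamma t}=o(\alpha')$. Since $\Delta$ is an even integer and eventually $\alpha'<\alpha<1$, we have

$$\Phi\big(y(\Delta(x)-\alpha)\big)=\mathbb 1[f_{W,B}(x)\ne y].$$

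As $\Phi$ is $1/\alpha'$-Lipschitz, the objective is uniformly within $o_P(1)$ of the training error.

By Lemma 3, the logarithm of the growth function at $N$ is $O(r\log N+r^D)=o(N)$, whatever $m$ is. The VC inequality then puts the training error uniformly within $o_P(1)$ of the risk. It remains to approximate the Bayes rule with two prototypes per class and a finite code.

*Approximation.* The equator $x^{(d)}=0$ has mass zero. Finite linear combinations of affine threshold functions are dense in measure among measurable functions, for every finite Borel measure on $\mathbb R^D$ [9]. Fix $\epsilon>0$ and apply this in the two charts $\pm x^{(d)}>0$. Perturb the coefficients to rationals and clear denominators.

We obtain integer combinations $g_+,g_-$ of functions $\operatorname{sign}(w\cdot x)$ such that $g_\pm\operatorname{sign}\eta>0$ on the corresponding hemisphere, outside a set of total mass $\epsilon$. Take an integer $Z>\max_\pm\|g_\pm\|_\infty$, and assign the label $y$ to the two functions

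$$Z\operatorname{sign}(x^{(d)})+yg_+,\qquad-Z\operatorname{sign}(x^{(d)})+yg_-.$$

After rows are duplicated as in A.1, these four functions are, up to a common factor, scores of binary prototypes of a fixed length. The resulting classifier has excess risk at most $\epsilon$. Since $r\to\infty$, padding makes it admissible for all large $N$. ∎

### A.7 Proof of Lemma 7

We fix coordinates in rounds. Let $I$ be the set of coordinates not yet fixed, and suppose $q=|I|\ge64$. For each of the two families, with parameters $(\sigma,\beta)$, put

$$\epsilon_l=\sigma\Big(\frac{64q}{2^ln}\Big)^{1/\beta}.$$

Greedily choose a maximal set $\mathcal N_l$ of restrictions to $I$ that are pairwise more than $\epsilon_l$ apart. Thinness gives $|\mathcal N_l|\le2^lq/64$. Do this for $l=0,1,\dots$ until $\epsilon_l\le\sigma/n$, which takes $O_\beta(\log n)$ levels. For $l\ge1$, link each member of $\mathcal N_l$ to a member of $\mathcal N_{l-1}$ within distance $\epsilon_{l-1}$.

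Apply Lemma 4 with $\delta=1/n$. Use threshold $0$ for the vectors of $\mathcal N_0$, and threshold $\sqrt{32l}$ for the differences along the links at level $l$. Its hypothesis holds for the two families together, because

$$2\cdot\frac q{64}\sum_{l\ge0}(2e^{-2})^l\le\frac q{16}.$$

Every restricted vector $v$ is the sum of a member of $\mathcal N_0$, one difference per level, and a remainder of norm at most $\sigma/n$. Its inner product with $\chi$ therefore changes by at most

$$\sum_{l\ge1}\sqrt{32l}\,\epsilon_{l-1}+2\sqrt q\,\sigma/n\le C(\beta)\,\sigma(q/n)^{1/\beta}+2\sigma q/n.$$

Fix at $\pm1$ the coordinates that are within $1/n$ of these values. Each round at least halves $q$, so the displayed changes sum to at most $C(\beta)\sigma$. Fixing coordinates costs at most $\sigma$ in total. When fewer than $64$ remain, round them arbitrarily, at a cost of at most $128\sigma$. ∎

### A.8 Proof of Lemma 8

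Both bounds in (7) are trivial when $\|v\|_\infty\le1$. Otherwise let $i\ge2$ maximize $|v_i|$. If $|v_1|\ge2JD|v_i|$, then $|u\cdot v|\ge\|v\|_\infty/2$ for every $u\in U$, and (6) gives both bounds.

In the remaining case $|v_i|\ge\|v\|_\infty/(2JD)$. For $\zeta$ in the support of $\hat\kappa$ we have $|\zeta v_i|\le T/2$. Summing a geometric series gives

$$\Big|\sum_u\omega_ue^{2\pi\mathrm i\zeta u\cdot v}\Big|\le|T\sin(\pi\zeta v_i/T)|^{-J}\le(2\zeta_0|v_i|)^{-J}.$$

Integrating against $\hat\kappa$ proves the first bound. For the second, condition on all coordinates of $u$ except $u_i$. Then $u\cdot v-t$ ranges over a progression of step $|v_i|/T\le1$, taking each value with probability at most $1/T$. By (6), the sum of $\kappa^2$ over this progression is at most $CT/|v_i|$.

For (8), write $p=(p_1,p')$ and $u=(1,u')$. Enlarge the sum to $p_1\in\mathbb Z$ and $p'\in\{0,\dots,T-1\}^{D-1}$. Since $\hat\kappa$ is supported in $[-1/2,1/2]$, Parseval's identity in $p_1$ turns the enlarged sum into

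$$\int\hat\kappa(\zeta)^2\sum_{p'}\Big|\sum_{u\in U'}\omega_ue^{2\pi\mathrm i\zeta(t_u-u'\cdot p')}\Big|^2d\zeta.$$

The possible values of $\zeta u_i$ lie in an interval of length $2\zeta_0J<1/2$, so they are $\zeta_0/T$-separated modulo $1$. Apply Lemma 6 in each of the $D-1$ coordinates, with zero coefficients outside $U'$. The sum over $p'$ is at most

$$(T+T/\zeta_0)^{D-1}\sum_{u\in U'}\omega_u^2\le C|U'|/\rho.\qquad∎$$

### A.9 Proof of Lemma 9

(i) The entry $e_\xi(p)$ is a sum of independent centered terms bounded by $2/\rho$. By (7), its variance is at most $CV_p$, where $V_p=\rho^{-1}(1+\|\xi-p\|_\infty)^{-1}$. Since $\|\xi-p\|_\infty\le T\le\rho$, we have $V_p\ge1/(2\rho^2)$. Hence

$$\mathbb Ee_\xi(p)^4\le CV_p^2+C\rho^{-2}V_p\le CV_p^2.$$

As $D>5/4$, it follows that

$$\mathbb E\|e_\xi\|_{5/2}\le C\Big(\sum_pV_p^{5/4}\Big)^{2/5}\le C\rho^{-1/2}L^{2D/5-1/2}=CM^{-(D-1)/2}n^{-1/10}.$$

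The set of offsets for which the norm is at most twice this bound has probability at least $1/2$. By McDiarmid's inequality, $\theta$ is within Hamming distance $\rho^{11/20}$ of this set, except with probability $2e^{-c\rho^{1/10}}$.

Apply (8) to the old and to the new terms. It shows that changing $\rho^{11/20}$ offsets changes $K_\xi$ in $\ell^2$, and hence in $\ell^{5/2}$, by at most

$$C\rho^{-9/40}\le CM^{-1/40}n^{-1/10},$$

where we used $n\le\rho^2$ and $M\le\rho$. Thus (i) fails with probability at most $2\rho^{D+2}e^{-c\rho^{1/10}}$.

(ii), (iii) For $\xi\in\Xi$ and an integer $1\le j\le\rho$, let $Y_{\xi,j}$ count the $u$ for which $t_u$ is nonconstant on $\xi+[-j/\rho,j/\rho]^D$. On this cube the form $u\cdot\xi'$ ranges over an interval of length at most $2JDj/\rho$. So $Y_{\xi,j}$ is a sum of independent indicators with mean at most $Cj$. From $\mathbb Ee^{Y_{\xi,j}}\le e^{2\mathbb EY_{\xi,j}}$ we obtain

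$$Y_{\xi,j}\le Cj+\sqrt\rho\qquad\text{for all }\xi,j,$$

except with probability $\rho^{D+3}e^{-\sqrt\rho}$. For large $M$, the case $j=1$ gives (iii).

For distinct $\xi,\xi'\in\Xi$ in the same unit cube, write $\delta=\|\xi-\xi'\|_\infty=j/\rho$. By (8), $\|K_\xi-K_{\xi'}\|_2^2\le CY_{\xi,j}/\rho$ for every choice of offsets. Taking expectations and using Jensen's inequality gives $\|\mathbb EK_\xi-\mathbb EK_{\xi'}\|_2^2\le C\delta$. On the event above, we also have

$$\|K_\xi-K_{\xi'}\|_2^2\le C(\delta+\rho^{-1/2})\le C\delta^{1/2}.$$

These two bounds prove (ii).

Since $\rho\ge M$, the two failure probabilities sum to at most $1/2$ when $M$ is large. ∎
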